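# Price-free strictness and the limits of greedy-seeded local search for metric k-median

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent $(2-\sigma)$ approximation for metric $k$-median runs a greedy facility-location algorithm at a price that nearly meets the budget, and then applies local search. Its analysis uses a constant $\sigma<2^{-8000}$. We determine the worst-case ratio of this combination to within $0.014$. Measured against the optimum at the greedy target cardinality, with a sufficiently fine greedy discretization and arbitrary improving exchanges, the ratio lies between $1.953$ and $1.967$ for every fixed exchange width of at least $400$. The upper bound comes from a strictness inequality that needs no bound on the opening price. It also shows that the original algorithm, unchanged, is a $1.983$ approximation. The lower bound holds up to width $\Omega(N^{1/3})$ on $N$ points. A second family gives $1.903$ for every rule of choosing the improving exchanges.

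## 1 Introduction

An instance of metric $k$-median has a set $D$ of clients, a set $F$ of facilities, a metric $d$ and a budget $k$. Put $N=|D|+|F|$ and
$$\operatorname{cost}(S)=\sum_{j\in D}d(j,S),\qquad \operatorname{opt}_k=\min_{S\subseteq F,\ 1\le |S|\le k}\operatorname{cost}(S).$$

The algorithm of OpenAI [10] passes below factor $2$ in two branches. When the optimum is sensitive to the budget, it uses a recovery procedure whose factor can be brought to $1+2/e+\varepsilon$. Otherwise it computes a greedy solution with target cardinality $h=k-O(\log N)$, pads it to size $k$, and makes arbitrary improving exchanges of at most five facilities until none is left. We call this second procedure *seeded search*, and its starting solution an *$h$-seed*. Seeded search is responsible for the tiny value of $\sigma$ in [10]. This paper asks how large that value can be made.

### 1.1 What seeded search achieves

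A set $S$ is a *width-$p$ local optimum* if no set $S'$ with $|S'|=|S|$ and $|S'\setminus S|\le p$ is cheaper. Seeds come from the greedy algorithm of Jain, Mahdian and Saberi [7, 8], or from its discretized and merged version [5], which has an accuracy parameter $v$. Section 2 gives the precise definition.

**Theorem 1.1 (Seeded search).** *In a metric with positive integer distances, let $U$ be an $h$-seed of accuracy $v\le10^{-6}$. If $S$ is a width-$p$ local optimum with $|S|\ge h$ and $\operatorname{cost}(S)\le\operatorname{cost}(U)$, then*
$$\frac{\operatorname{cost}(S)}{\operatorname{opt}_h}\le\begin{cases}1.996,&p\ge2,\\ 1.983,&p\ge5,\\ 1.967,&p\ge400.\end{cases}$$

The theorem assumes nothing about the price or the sensitivity of the instance, and its proof uses no proxies or anchoring.

**Corollary 1.2 (The complete algorithm).** *The algorithm of [10, Theorem 1.2] has factor $1.983$, with high probability and in expectation. With width $400$ in the seeded branch and the refined recovery of [10, Theorem 1.1], it has factor $1.967$.*

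### 1.2 What it cannot achieve

A *plain run* is an execution of the greedy algorithm at one price, without merging.

**Theorem 1.3 (Limits of seeded search).** *There are absolute constants $v_0,c>0$ such that the following holds for every fixed $0\le v\le v_0$ and every nonnegative integer function $L=O(\log N)$. For each of (i) and (ii) there are arbitrarily large instances, with positive integer distances bounded by an absolute constant, and a price at which all plain runs of accuracy $v$ open the same set $U$. Put $h=|U|$ and $k=h+L$.*

1. *(i) From a suitable padding of $U$ to size $k$, a sequence of strictly improving single swaps reaches a local optimum of width $cN^{1/3}$ and cost at least $1.953\operatorname{opt}_h$.*
2. *(ii) From every padding of $U$ to size $k$, every sequence of improving exchanges of width at most $cN^{1/3}$ leaves the cost at least $1.903\operatorname{opt}_h$.*

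*The price can be taken to be the one at which midpoint bisection over the price range of [10] stops.*

Since $\operatorname{opt}_h\ge\operatorname{opt}_k$, these are also lower bounds against the budget $k$. Recovery changes only $O(\log N)$ facilities, so it cannot leave the local optimum in (i). The best gain below $2$ that seeded search guarantees at a fixed width, with arbitrary improving exchanges, is therefore between $0.033$ and $0.047$.

Matching the price to the cardinality is essential to any gain.

**Proposition 1.4 (No gain at a prescribed price).** *For all $\varepsilon>0$ and $p\ge1$ there is an instance with a uniform opening price $\Lambda$ on which the greedy output $U$ is a local optimum of $\operatorname{cost}(X)+\Lambda|X|$, under moves that open at most $p$ facilities and close any number, while some $O\subseteq F$ satisfies*
$$\operatorname{cost}(U)+\Lambda|U|\ge(2-\varepsilon)\operatorname{cost}(O)+\Lambda|O|.$$

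### 1.3 Prior work and the relation to these bounds

Local search from an arbitrary start has ratio $3+2/p$, and this is tight [1]. The greedy algorithm has a tight Lagrangian multiplier preserving (LMP) factor of $2$ [7, 8]. Cohen-Addad, Grandoni, Lee and Schwiegelshohn [4] discovered that combining the two breaks this factor. Their gain is $2.25\cdot10^{-7}$ for general opening costs. For uniform costs it is larger, and it lowered the $k$-median factor of the time from $2.6742$ to $2.67059$. Proposition 1.4 shows that their combination cannot be read as a single run at the input price. It does not affect their bi-point analysis, where the price is tuned to $k$.

Both [4] and [10] argue that many clusters have price at most a constant times their connection cost, and then use strictness of the greedy bound on those clusters. Theorem 1.1 avoids this step. We know of no earlier lower bound for the combination beyond the hardness threshold $1+2/e$ [8].

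Other methods give better factors for $k$-median itself. LP rounding attains $1+2/e+\varepsilon$ [11]. Buhai et al. [2, 3] obtain $1.95$ by changing the greedy bids, and remark that substantial progress through local-search post-processing appears difficult. Our bounds quantify that remark: for $k$-median, post-processing reaches $1.967$, but with arbitrary improving exchanges it cannot reach their $1.95$.

### 1.4 Proof overview

Section 3 shows that greedy charges a client at distance $d_j$ from a comparison center at rate $2-g_j$ rather than $2$. The discount $g_j$ depends only on the client's rank in its cluster. The total discount is therefore small only when the cluster's cost is concentrated on few clients.

Local optimality prevents this from happening everywhere. If a comparison center is at distance $a$ from $S$, rerouting one of its clients through that center adds at most $a$ to the client's comparison distance. A few clients can thus account for a large loss only if $a$ is large, and then the other clients of the cluster make $S$ expensive. Section 4 expresses this in one inequality per client.

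Section 5 builds instances with three families of facilities, given by the three families of axis-parallel lines in a box. The first is the comparison solution, greedy opens the second, and the third is a local optimum that needs more facilities for almost the same cost. Section 6 adds components in which greedy opens redundant facilities. The descent spends them on moving from the second family to the third.

## 2 Conventions and greedy runs

Write $x_+=\max\{x,0\}$. We record the properties of the greedy construction that we use. For the construction of [5], they are established in [10, Section 7.1, Lemma 7.2 and its proof].

A *run* at price $\lambda$ and accuracy $0\le v<1/6$ passes through states $(z,Q)$, where $z$ is a clock and $Q$ is the open set, initially empty. The set $Q$ may contain free copies of facilities, which lie in a fixed extension of the metric. Put $c_j(Q)=(1-3v)d(j,Q)$, with $d(j,\varnothing)=\infty$. Client $j$ is *active* while $z<c_j(Q)$. The step that makes it inactive *removes* it and fixes its budget $\alpha_j$. The run ends when all clients are removed.

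**(G1)** In every state, $\sum_j(\min\{z,c_j(Q)\}-d(i,j))_+\le\lambda$ for all $i\in F$.

**(G2)** A *clock step* increases $z$. A client removed by it has $\alpha_j=c_j(Q)$.

**(G3)** An *opening* adds one point $f$ to $Q$. Each active client has a bid $\tau_j\ge z$, and a removed client has $\alpha_j=\tau_j$. Either all bids equal $z$, or there is a witness $W\supseteq Q$ with the following properties, where $A_W=\{j:z<c_j(W)\}$. A *raised* client, one with $\tau_j>z$, belongs to $A_W$ and satisfies $d(f,j)\le vz$ and $\tau_j\le\min\{(1+v^2)z,c_j(W)\}$. For all $i\in F$ and $l\in A_W$,
$$\sum_{j\in A_W}(\tau_j-d(i,j))_++\sum_{j\notin A_W}(\tau_l-d(i,l)-2d(i,j))_+\le\lambda.\tag{2.1}$$

A plain run has no free copies and also satisfies:

**(G4)** Opening $f$ requires $\sum_j(\min\{(1+v^2)z,c_j(Q)\}-(1-3v)d(f,j))_+\ge\lambda$.

The classical greedy algorithm gives a plain run with $v=0$.

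An *$h$-seed* is a set $U\subseteq F$ accompanied by a run with
$$(1-3v)\operatorname{cost}(U)+h\lambda\le\sum_j\alpha_j+10^{-6}.\tag{2.2}$$
The output of a plain run with exactly $h$ facilities is an $h$-seed. So is the output of the construction in [10] at target $h$, in both of its output forms, by [10, (7.10), (7.11), (9.2)].

Since $Q$ only grows, (G2) and (G3) give
$$\alpha_l\le c_l(Q)\quad\text{whenever $l$ is active in the state $(z,Q)$}.\tag{2.3}$$

## 3 Strictness at an arbitrary price

Fix a run, a facility $i\in F$ and a set $C$ of $q\ge1$ clients, and put $d_j=d(i,j)$. For every set $Q$,
$$c_l(Q)\le c_j(Q)+d_j+d_l.\tag{3.1}$$

The rows below are those of the factor-revealing program in [7]. Weighting them unequally is standard [4, 7, 9], and we take the suffix maximum from [10, Section 8]. What we need in addition is that the coefficient of $\lambda$ remain exactly one, both in the weights and in the discretization error.

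### 3.1 Rows with no loss in the price

Rescaling all budgets, as in [10], would create an error of order $v^2\lambda$. We charge the error to the distances instead.

**Lemma 3.1 (Exact rows).** *There are an ordering $1,\dots,q$ of $C$ and numbers $\beta_j$ such that $\sum_C\alpha_j\le\sum_C(\beta_j+vd_j)$ and, whenever $r\le l$,*
$$\beta_l-d_l\le\beta_r+d_r,\tag{3.2}$$
$$\sum_{j<r}(\beta_l-d_l-2d_j)+\sum_{j\ge r}(\beta_r-d_j)\le\lambda.\tag{3.3}$$

*Proof.* Consider the first opening that raises a client $l\in C$ with $d_l<vz$, and call it *critical*. Let $f$ and $W$ be its facility and witness. Let $B$ consist of the clients of $C$ that belong to $A_W$ or remain active after this step. If there is no critical opening, put $B=\varnothing$. Put $E=C\setminus B$.

**The ordering and the numbers.** For $j\in E$, let $\beta_j=\alpha_j$ if a clock step removes $j$. If an opening removes $j$, let $\beta_j$ be the clock value $z$ at that step. A raised client of $E$ has $d_j\ge vz$, so $0\le\alpha_j-\beta_j\le vd_j$ on $E$. Order $E$ by removal step, breaking ties by increasing $\beta_j$. Then $\beta_j$ is nondecreasing on $E$, and $c_j(Q)\le\beta_j$ once $j$ has been removed.

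Place $B$ after $E$, in order of increasing $d_j$. For $j\in B$ set $\beta_j=d_j+y$, where $y$ is the mean of $(\alpha_j-d_j)_+$ over $B$. The bound on $\sum_C\alpha_j$ follows.

**Rows in $E$.** Fix $r\in E$, let $Q$ be the open set just before its removal, and put $x_j=\min\{\beta_r,c_j(Q)\}$. Then $x_j=\beta_r$ for $j\ge r$. Apply (G1) before this step if it is an opening, and after it otherwise. This gives $\sum_C(x_j-d_j)\le\lambda$. Both (3.2) and (3.3) therefore follow from
$$\beta_l-d_l\le x_j+d_j\qquad(j\le r\le l).$$
Put $\hat\beta_l=\beta_l$ on $E$ and $\hat\beta_l=\alpha_l$ on $B$. By the definition of $y$, it suffices to prove $\hat\beta_l\le x_j+d_j+d_l$.

If $c_j(Q)\le\beta_r$, this follows from (2.3) and (3.1). Otherwise $j$ and $r$ are removed by the same opening, at clock value $z=\beta_r=x_j$. There are three cases.

- If $l$ stays active, apply (2.3) and (3.1) just after the opening.
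- If $l\in E$ is removed by the opening, then $\hat\beta_l=z$.
- If $l\in B$ is removed by it, the opening is critical, $l\in A_W$ and $j\notin A_W$. Hence $\hat\beta_l\le c_l(W)\le z+d_j+d_l$.

**Rows in $B$.** At the critical step, $d(i,f)\le2vz$. A client $j$ that stays active has $z<d(j,f)$, so $d(j,f)\le d_j+2v\,d(j,f)$. By (2.3),
$$\alpha_j\le(1-3v)d(j,f)\le d_j.$$
Thus every $j\in B$ with $\alpha_j>d_j$ lies in $A_W$ and has $\alpha_j=\tau_j$.

For $r\in B$, inequality (3.2) is immediate, and the left side of (3.3) is at most $|B|y+\sum_E(y-2d_j)$. If $y=0$, this is nonpositive. Otherwise it is at most $\lambda$ by (2.1), applied with a client $l\in B$ that maximizes $\alpha_l-d_l$. ∎

### 3.2 Discounts determined by rank

Let $I_j=(1-j/q,\,1-(j-1)/q]$.

**Lemma 3.2 (Price-free strictness).** *Let $V:[0,1]\to[0,1]$ be continuous and piecewise continuously differentiable, with $V(0)=0$, $V(1)=1$ and $V(u)\le uV'(u)\le1$. Put $g=uV'-V$, and let $g_j$ be the mean of $g$ on $I_j$. In the ordering of Lemma 3.1,*
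$$\sum_{j\in C}\alpha_j\le\lambda+\sum_{j\in C}(2+v-g_j)d_j.$$

*Proof.* For $u\in I_r$ put $d(u)=d_r$, $y(u)=\beta_r-d_r$ and $A(u)=\max_{l\ge r}(\beta_l-d_l)$. Then $A\ge y$, and $A$ is nondecreasing in $u$. We claim that
$$(1-u)A(u)+u\bigl(y(u)+d(u)\bigr)-2\int_u^1d-\int_0^ud\le\lambda/q.$$
At the right endpoint of $I_r$ this is (3.3). Inside $I_r$ the left side has slope $\beta_r+d_r-A(u)$, which is nonnegative by (3.2). This proves the claim.

Multiply by $V'\ge0$ and integrate:
$$\int_0^1V'\bigl((1-u)A+uy\bigr)\le\lambda/q+\int_0^1(1+V-uV')\,d=\lambda/q+\int_0^1(1-g)\,d.$$
The left side equals
$$\int_0^1y+\int_0^1(1-uV')(A-y)+\int_0^1(V'-1)A.$$
The middle integral is nonnegative. Since $V(u)/u$ is nondecreasing, $V(u)\le u$. Integration by parts then shows that the last integral, $\int(u-V)\,\mathrm dA$, is nonnegative too. Hence $\sum\beta_j\le\lambda+\sum(2-g_j)d_j$, and Lemma 3.1 completes the proof. ∎

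For example, $V=(1+\ln u)_+$ gives the coefficient $1+2/e+v$ when all $d_j$ are equal. We use a choice that spreads the discount over more clients.

**Lemma 3.3 (A choice of discounts).** *Let $0<\mu<\gamma$ and suppose $Z=\gamma+(\sqrt2-1)\mu<1$. Lemma 3.2 applies with a function $0\le g\le\gamma$ for which*
$$\int_0^1\bigl(g+\min\{g,\mu\}\bigr)=J(\mu,\gamma):=2-e^{-\mu}-e^{-\gamma}(1+Z^2).$$

*Proof.* Put $u_1=Ze^{-\gamma}$ and $u_0=u_1/\sqrt2$. On the four intervals with endpoints $0,u_0,u_1,e^{-\gamma},1$, let $g$ equal $0$, $\mu$, $\gamma$ and $\ln(1/u)$ respectively. Define $V(u)=u\int_0^ug(x)x^{-2}\,\mathrm dx$, so that $uV'=V+g$. Then
$$V(e^{-\gamma})=e^{-\gamma}\left(\frac{\mu}{u_0}+\frac{\gamma-\mu}{u_1}-\gamma e^{\gamma}\right)=1-\gamma.$$
So $V=1+\ln u$ on the last interval. On the earlier intervals, $uV'\le(1-\gamma)+\gamma=1$. Finally, integrating over level sets gives
$$\int_0^1\bigl(g+\min\{g,\mu\}\bigr)=(1-e^{-\gamma})+(1-e^{-\mu})-2\mu u_0-(\gamma-\mu)u_1=J(\mu,\gamma).\qquad∎$$

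## 4 Local optimality and the upper bound

Let $S$ be a width-$p$ local optimum and let $O\subseteq F$ be nonempty, with $|O|\le|S|$. Assign each client $j$ to a nearest $o_j\in O$ and to a nearest member of $S$. Put
$$d_j=d(j,O),\qquad s_j=d(j,S),\qquad a_j=d(o_j,S).$$
The triangle inequality gives $(s_j-d_j)_+\le a_j\le s_j+d_j$.

### 4.1 The exchange inequality

The exchanges are those of [1, 6]. The usual analysis replaces $a_j$ by $s_j+d_j$. We keep $a_j$, because it is constant on each comparison cluster.

**Lemma 4.1 (Exchanges).** $\displaystyle\sum_j(s_j-d_j)_+\le\Bigl(1+\frac1p\Bigr)\sum_j(d_j+a_j-s_j)$.

*Proof.* Map each $o\in O$ to a nearest $\pi(o)\in S$. Give each nonempty fiber of $\pi$, of size $t$, its own $t-1$ members of $S\setminus\pi(O)$. This is possible because $|O|\le|S|$.

If $t\le p$, exchange these members and the fiber's image for the whole fiber, with weight one. If $t>p$, swap each of these members for each element of the fiber, with weight $1/(t-1)$. Every $o$ is added with total weight one, and every member of $S$ is removed with weight at most $1+1/p$. An exchange that does not add $o$ keeps $\pi(o)$. No exchange improves $S$, since a result with fewer than $|S|$ facilities can be padded with removed ones.

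In each exchange, the cost of client $j$ changes by at most
$$-\mathbf 1[o_j\text{ is added}]\,(s_j-d_j)_++\mathbf 1[\text{its server is removed}]\,(d_j+a_j-s_j).$$
If only the second event occurs, route $j$ to $\pi(o_j)$. If both occur, route it to $o_j$ and use $a_j\ge(s_j-d_j)_+$. The other two cases are immediate. Summing with the weights proves the lemma. ∎

### 4.2 Combining the two inequalities

*Proof of Theorem 1.1.* Let $O$ be an optimum of size $h$, with cost $P\ge1$. Take $g$ from Lemma 3.3, and let $\nu$ satisfy
$$(1+1/p)(\gamma-\mu)\le2\nu\le J(\mu,\gamma).\tag{4.1}$$
Apply Lemma 3.2 to each nonempty cluster of $O$ and put $\Gamma=\sum_jg_jd_j$. The opening prices cancel against (2.2), leaving
$$(1-3v)\operatorname{cost}(S)\le(2+v+10^{-6})P-\Gamma.\tag{4.2}$$

For $s,d\ge0$ and $0\le x\le\gamma$,
$$\mu s+\frac{\gamma-\mu}{2}(s-d)_++xd\ \ge\ (s+d)\,\frac{x+\min\{x,\mu\}}2.$$
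Indeed, both sides are linear on each of the cones $s\ge d$ and $s\le d$, and the inequality holds at $(s,d)=(1,0)$, $(1,1)$ and $(0,1)$.

Apply this to client $j$ with $x=g(u)$, use $s_j+d_j\ge a_j$, and average over $u\in I_j$. Within a cluster, $a_j$ is constant and the intervals partition $(0,1]$. Therefore
$$\mu\operatorname{cost}(S)+\frac{\gamma-\mu}2\sum_j(s_j-d_j)_++\Gamma\ge\nu\sum_ja_j.$$
By Lemma 4.1 and (4.1), the middle term is at most $\nu\sum_j(d_j+a_j-s_j)$. The $a_j$ cancel, so $\Gamma\ge(\nu-\mu)\operatorname{cost}(S)-\nu P$. With (4.2) this gives
$$\operatorname{cost}(S)\le\frac{2+\nu+2\cdot10^{-6}}{1+\nu-\mu-3\cdot10^{-6}}\,P.\tag{4.3}$$
The following choices satisfy (4.1).

| $p\ge$ | $\mu$ | $\gamma$ | $\nu$ | $J(\mu,\gamma)$ | factor in (4.3) |
|---|---|---|---|---|---|
| 2 | 0.0125 | 0.0525 | 0.0300 | $>0.06041$ | $<1.99510$ |
| 5 | 0.0150 | 0.0950 | 0.0480 | $>0.09619$ | $<1.98259$ |
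| 400 | 0.0140 | 0.1390 | 0.0627 | $>0.12542$ | $<1.96693$ |

∎

*Proof of Corollary 1.2.* The parameters $v,\xi,\varepsilon_0,\zeta$ fixed in [10, Sections 9–10] are all below $10^{-6}$. The proof of [10, Proposition 10.2] uses seeded search only when $k>2L$ and $\operatorname{opt}_{k-2L}\le(1+\xi)\operatorname{opt}_k$. There (4.3) gives cost at most $1.98259(1+\xi)\operatorname{opt}_k$. In the other cases recovery gives at most $1.97(1+\xi)\operatorname{opt}_k$ with probability at least $1-\zeta$. The transfer to rational metrics loses a factor $1+\varepsilon_0$, and failure adds at most $6\zeta\operatorname{opt}_k$ to the expectation [10, Section 10.3].

For the second assertion, use the last row of the table. Run recovery as in [10, Theorem 1.1] with $\varepsilon=1/10$, which gives a factor below $1.84$. Its hypothesis holds trivially when $k\le2L$. In the sensitive case it is supplied by [10, Theorem 3.3] with proxy error $1/120$. ∎

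## 5 Instances with a prescribed greedy execution

### 5.1 Cluster profiles

A profile describes one comparison cluster whose center is at distance about one from the greedy solution. It has finitely many classes $\ell$. Each has a mass $w_\ell$, a distance $d_\ell\le2$ and a deadline $t_\ell$, all positive and rational. Put $s_\ell=\max\{1-d_\ell,1/2\}$. We require $s_\ell<t_\ell<1+d_\ell$, and a rational price $\lambda$ such that
$$\sup_{z\ge0}B(z)<\lambda,\qquad B(z)=\sum_{t_\ell>z}w_\ell(z-d_\ell)_++\sum_{t_\ell\le z}w_\ell(s_\ell-d_\ell)_+.\tag{5.1}$$
Write $M=\sum w_\ell$, $\bar d=\sum w_\ell d_\ell$, $\bar s=\sum w_\ell s_\ell$, $\bar t=\sum w_\ell t_\ell$, and
$$G=\sum w_\ell(s_\ell-d_\ell)_+,\qquad R=\sum w_\ell(1+d_\ell-s_\ell).$$
Thus $G<\lambda$ and $\bar t-\bar s<R$.

**Lemma 5.1 (Profiles).** *Let $2\le a\le M$ and $b$ be rational, put $H=(a+1/a)/2$, and assume $e^{-H/M}\le b\le1$. There are profiles of mass $M$ whose parameters are arbitrarily close to*
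$$G=\frac{(a-1)^2}{a},\quad\lambda=G+b,\quad\bar d=\frac{M-G}2+1-b,\quad\bar s=\frac{M+G}2,\quad\bar t=\bar d+a+H\ln\frac Ma.$$
*If $b=1$, they can be chosen with all $d_\ell\le1/2$.*

*Proof.* First take a continuum of classes $u\in[0,M]$, with Lebesgue measure:
$$d(u)=\begin{cases}\frac12-\ln\max\{u,b\},&u\le1,\\ \frac1{2u^2},&1<u\le a,\\ \frac12,&u>a,\end{cases}\qquad t(u)=\begin{cases}1+d(u),&u\le a,\\ \frac12+\frac Hu,&u>a.\end{cases}$$
Put $s=\max\{1-d,1/2\}$. Then $s<t\le1+d$, and $t$ is continuous, constant on $[0,b]$ and strictly decreasing afterwards. Integration gives the stated values of $G,\bar d,\bar s,\bar t$.

The assumption on $b$ says that $\max d\le\min t$. Hence, for $b<u\le M$,
$$B(t(u))=u\,t(u)-\int_0^ud+\int_u^M(s-d)_+.$$
This tends to $b+G$ as $u\downarrow b$. Its derivative $t+ut'-d-(s-d)_+$ vanishes on each of the three pieces. Also $B$ is nondecreasing below $t(M)$ and equals $G$ from $t(b)$ on. So $B\le G+b$ everywhere.

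Now cut $[0,M]$ into short rational intervals, with cuts at $b$, $1$ and $a$. On each interval take a rational $d_\ell\ge\sup d$ and a rational $t_\ell<\inf t$ close to these values, with $t_\ell>\sup s$. Keep $d_\ell\le1/2$ when $b=1$. For every $z$, no point's contribution to $B(z)$ increases. Any rational $\lambda>G+b$ therefore satisfies (5.1). ∎

### 5.2 Components

Fix a profile. Choose a small $\omega>0$ with $1/\omega$ an integer. Then let $n$ tend to infinity through multiples of a fixed integer that makes all counts below integral. Put $\Lambda=\lambda n$.

Each component is a graph with edge lengths. An instance is a disjoint union of components, with shortest-path distances capped at a constant $\Delta\ge10$. The lengths are positive rationals independent of $n$. Multiplying all lengths and prices by one constant therefore gives bounded integer distances. We work in the unscaled units.

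**Cores.** For class $\ell$, a *box* is a three-dimensional array of clients with side lengths
$$x_\ell=w_\ell n,\qquad y_\ell=\frac{(1+\omega)\Lambda}{t_\ell-s_\ell-\omega},\qquad y'_\ell=\frac{Rn}{1+d_\ell-s_\ell}.$$
Let $m=\Theta(n^2)$ be a common multiple of all the $y_\ell y'_\ell$. Take $m/(y_\ell y'_\ell)$ boxes of class $\ell$, so that every class has exactly $m$ lines in the first direction. There are three families of facilities.

- $O_0$ has $m$ members. Each receives one first-direction line of every class, and is joined to the clients of its class-$\ell$ line by edges of length $d_\ell$.
- $U_0$ has one member for each second-direction line, joined to it by edges of length $s_\ell+\omega$.
- $S_0$ has one member for each third-direction line, joined to it by edges of length $s_\ell$.

A *reduced core* omits $S_0$. A *full core* includes it, and is used only when $R<\lambda$ and all $d_\ell\le1/2$. Two facilities have at most one common neighbor, a device also found in the locality-gap examples of [1]. Counting lines gives
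$$|O_0|=|S_0|=m,\qquad|U_0|=m\,\frac{\bar t-\bar s-\omega M}{(1+\omega)\lambda}.\tag{5.2}$$

**Stars.** A star has a central facility and $2/\omega^2$ *arm* facilities. Each arm has $(1+\omega)\Lambda/2$ *inner* clients attached by edges of length $\omega^3$. It also has $(1+3\omega)\omega^2\Lambda/2$ *outer* clients, joined by unit edges to the arm and to the center. With all arms open, the center is redundant and the star costs $(1+O(\omega))\Lambda$. This is a uniform-price form of the classical tight example for greedy; see [2, Section 3.1].

**The reservoir.** This is used only when $R<\lambda$. Put $\theta=Rn/(1+\omega)$. A *hub* facility is joined by unit edges to $3m$ *spare* facilities. Each spare has $\theta$ clients attached by unit edges.

**Pairs.** Two facilities are joined by a unit edge. Each has $3\Lambda/2$ clients attached by edges of length $\omega^3$. Pairs serve only to steer the price search.

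**Lemma 5.2 (Separation).** *In a core, a class-$\ell$ client is at distance at least $1+d_\ell$ from every facility not adjacent to it. Its distances to adjacent facilities are the edge lengths.*

*Proof.* A simple path from client $j$ to a facility, other than a single edge, begins $j,f,j',f'$ with $f'\ne f$. If $f\in O_0$, the first edge has length $d_\ell$, and the next two sum to at least $d_{\ell'}+s_{\ell'}\ge1$, where $\ell'$ is the class of $j'$.

Otherwise $j'$ has class $\ell$, and the first two edges sum to at least $2s_\ell\ge1$. The third has length at least $d_\ell$: in a reduced core it leads to $O_0$, and in a full core $s_\ell\ge d_\ell$. Finally, every edge at $j$ is shorter than $1+d_\ell$. ∎

### 5.3 Every plain run has the same output

**Lemma 5.3 (Forced execution).** *For sufficiently small $\omega$ there is $\kappa>0$, independent of $n$, with the following property for large $n$. If $(1+v^2)/(1-3v)\le1+\kappa$, every plain run at a price in $[\Lambda,(1+\kappa)\Lambda]$ opens exactly the set $U$ consisting of the families $U_0$, all facilities of stars and pairs, and the hub.*

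*Proof.* In a state $(z,Q)$ put $r_j=\min\{z,d(j,Q)\}$. By (G1) and (G4),
$$\sum_j\Bigl(\frac{r_j}{1+\kappa}-d(i,j)\Bigr)_+\le(1+\kappa)\Lambda\quad\text{for every }i\in F,\tag{5.3}$$
$$\sum_j\bigl((1+\kappa)r_j-d(i,j)\bigr)_+\ge\Lambda\quad\text{if }i\text{ is opened next}.\tag{5.4}$$
Call the sum in (5.4) the *offer* to $i$. Property (G1) persists when the clock is increased after termination, so we may let $z$ tend to infinity.

Consider a state in which $Q\subseteq U$. We show that each member of $U$ is open if $z$ has passed a certain deadline, and that no facility outside $U$ can open next. The lemma then follows by induction. The deadlines will give $r_j\le3$ for all clients, so offers never cross components. All strict inequalities below hold once $\kappa$ is small enough.

**Cores.** Suppose $z\ge t_\ell$ and a class-$\ell$ member of $U_0$ is closed. By Lemma 5.2, its $y_\ell$ neighbors have $r_j\ge t_\ell$. Since $y_\ell(t_\ell-s_\ell-\omega)=(1+\omega)\Lambda$, this violates (5.3).

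Thus a class-$\ell$ client has $r_j\le z$ when $z<t_\ell$, and $r_j\le s_\ell+\omega$ afterwards. In particular $(1+\kappa)r_j<1+d_\ell$, so it contributes only to adjacent facilities. By (5.1), the offer to a member of $O_0$ is at most $n(B(z)+(\omega+3\kappa)M)<\Lambda$. The offer to a member of $S_0$ is at most $y'_\ell(1+d_\ell-s_\ell)=Rn<\Lambda$.

**Stars.** While $z<2-2\omega$, the offer to an arm is at most
$$\bigl((1+\kappa)(1-\omega^2)+(1+3\omega)\omega^2/2\bigr)\Lambda<\Lambda.$$
Hence no arm is open in the first state with $z\ge2-2\omega$. The center must be open in that state. Otherwise the outer clients violate (5.3), because $(1+3\omega)(1-2\omega)>1$. Once $z\ge2$, every arm is open, since the inner clients of a closed arm would have $r_j\ge2$ and violate (5.3).

**The reservoir and pairs.** No spare is open, so (5.3) forces the hub to be open once $z\ge2+\omega$. The offer to a spare is therefore at most $\theta((1+\kappa)(2+\omega)-1)<\Lambda$. Both facilities of a pair are open once $z\ge1$, again by (5.3). ∎

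## 6 The lower bounds

In both instances for Theorem 1.3, the number of pairs is one more than the number of all other facilities. Constants in $O(\omega)$ depend only on the profile.

We use the following accounting twice. For $i\notin X$, call $\sum_j(d(j,X)-d(i,j))_+$ the *gain* of $i$. Suppose that every gain is at most $\theta_1$. Suppose also that, for each $i\in X\setminus X'$, the clients served by $i$ in $X$ suffer distance increases totalling at least $\theta_2$ in $X'$. Adding increases and decreases separately gives
$$\operatorname{cost}(X')\ge\operatorname{cost}(X)+\theta_2|X\setminus X'|-\theta_1|X'\setminus X|.\tag{6.1}$$

### 6.1 A seed that no descent can repair

**Lemma 6.1 (Stability of the seed).** *In an instance consisting of one reduced core and any number of pairs, (6.1) holds for $X=U$ with $\theta_1=(G+\omega M)n$ and $\theta_2=\Lambda>\theta_1$, provided $|X'\setminus U|\le\omega\Lambda/3$.*

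*Proof.* The closed facilities are those of $O_0$, and Lemma 5.2 bounds their gains by $\theta_1$. For small $\omega$ we have $\theta_1<\Lambda$, since $G<\lambda$.

If a class-$\ell$ member of $U_0$ is closed, at most $|X'\setminus U|$ of its neighbors are adjacent to $X'$. Each of the others loses at least $1+d_\ell-s_\ell-\omega$, a number between $t_\ell-s_\ell-\omega$ and $3$. The total loss is at least $(1+\omega)\Lambda-3|X'\setminus U|\ge\Lambda$. Closing a facility of a pair loses at least $3\Lambda/2$. ∎

*Proof of Theorem 1.3(ii).* Apply Lemma 5.1 with $a=3.5$, $M=4.22$ and $b=0.64$. Here $e^{-H/M}=0.6385\ldots$, and the limiting values are
$$\bar d=1.57714\ldots,\quad\bar s=3.00285\ldots,\quad\bar t-\bar s=2.4283\ldots,\quad\lambda=2.4257\ldots.$$
Fix a nearby profile with $\bar t-\bar s>\lambda$ and $\bar s/\bar d>1.9035$. Take one reduced core and the pairs, so that $N=\Theta(n^3)$. For small $\omega$, (5.2) gives $|U_0|\ge m$. Comparing with $O_0$ and the pairs,
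$$\operatorname{opt}_h\le mn(\bar d+O(\omega)),\qquad\operatorname{cost}(U)\ge mn\bar s.$$

Every set $X'$ visited by the search has size $h+L$ and cost at most $\operatorname{cost}(U)$. Put $r=|U\setminus X'|$, so that $|X'\setminus U|=r+L$. Whenever $r+L\le\omega\Lambda/3$, Lemma 6.1 gives
$$r\le\frac{\theta_1L}{\Lambda-\theta_1}=O(\log N),\qquad\operatorname{cost}(X')\ge\operatorname{cost}(U)-\Lambda L.$$
Initially $r=0$, and one exchange increases $r$ by at most $cN^{1/3}$. For small $c$, induction shows that both bounds hold throughout the search. Since $\Lambda L=o(mn)$, the ratio is at least $1.903$ for small $\omega$ and large $n$. ∎

*Proof of Proposition 1.4.* Use $M=a$ and $b=1$ in Lemma 5.1, and take a single reduced core. Lemma 6.1 gives the required local optimality for large $n$. By (5.2),
$$\operatorname{cost}(U)+\Lambda|U|-\Lambda|O_0|=mn(\bar t-\lambda+O(\omega)),\qquad\operatorname{cost}(O_0)=mn\bar d.$$
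The limiting values are $\bar t-\lambda=2-\frac3{2a}$ and $\bar d=1-\frac1{2a}$. Their ratio tends to $2$ as $a\to\infty$. ∎

### 6.2 A descent that wastes the redundant facilities

*Proof of Theorem 1.3(i).* Apply Lemma 5.1 with $a=4.7$, $M=5.83$ and $b=1$, and put $T=\lambda-\bar t+\bar s$. The limiting values are
$$G=2.9127\ldots,\qquad R=2.9172\ldots,\qquad\lambda=3.9127\ldots,$$
$$\bar d=1.45861\ldots,\qquad\bar s=4.37138\ldots,\qquad T=1.59629\ldots.$$
Fix a nearby profile with all $d_\ell\le1/2$, with $G<R<\lambda$, and with
$$\frac{\bar s+T}{\bar d+T}>1.9534.\tag{6.2}$$
For small $\omega$ we have $Gn\le\theta<\Lambda$ and $|U_0|<m$.

Take $K=1/\omega$ full cores, $K(m-|U_0|)+m$ stars, the reservoir and the pairs. Again $N=\Theta(n^3)$. Lemma 5.3 identifies the seed $U$. Pad it with $L$ spares.

**The descent.** Maintain a stock of open facilities that can all be closed without changing any client's distance. Initially it consists of the star centers.

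Process the cores one at a time. In the current core, open the $m$ members of $S_0$ one by one, each in exchange for a facility from the stock. Every such swap is a strict improvement, since the neighbors of the new facility move from distance $s_\ell+\omega$ to $s_\ell$. Afterwards the family $U_0$ of this core joins the stock.

Each core reduces the stock by $m-|U_0|$. So the stock has at least $m$ members before each core and exactly $m$ after the last. Swap these for $m$ further spares, gaining $\theta$ each time.

**Local optimality.** The resulting set $S$ consists of all families $S_0$, all arms, the pairs, the hub and $m+L$ spares. We verify (6.1) with $\theta_1=\theta_2=\theta$ for any set $X$ of this form with at most $2m$ spares, and any $X'$ with $|X'\setminus X|\le\omega\theta$.

A member of $O_0$ has gain $Gn\le\theta$, and a closed spare has gain $\theta$. Members of $U_0$ and star centers have gain zero. The losses from closing a facility are as follows.

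- For a member of $S_0$, Lemma 5.2 gives at least $(y'_\ell-\omega\theta)(1+d_\ell-s_\ell)\ge Rn-\omega\theta=\theta$.
- For an arm or a facility of a pair, the clients attached at distance $\omega^3$ lose at least $\Lambda$ in total.
- For a spare, its $\theta$ clients each lose at least one.
- For the hub, some spare lies outside $X\cup X'$, because $\omega\theta<m$. Its $\theta$ clients each lose at least one.

Thus $X$ is a local optimum of width $\omega\theta=\Omega(N^{1/3})$.

**The ratio.** Let $O$ consist of all families $O_0$, all arms, the pairs and the hub. Then $|O|=h-m$. In both $S$ and $O$, the stars cost $Kmn(T+O(\omega))$ by (5.2). The reservoir costs $O(mn)=O(\omega)Kmn$. There are $O(Km/\omega^2)$ pairs, so they also cost $O(\omega)Kmn$. Therefore
$$\operatorname{cost}(S)=Kmn(\bar s+T+O(\omega)),\qquad\operatorname{opt}_h\le\operatorname{cost}(O)=Kmn(\bar d+T+O(\omega)).$$
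By (6.2), the ratio exceeds $1.953$ for small $\omega$. ∎

### 6.3 The price search, recovery, and scope

It remains to prove the last sentence of Theorem 1.3. Work now in the scaled integer units. In terms of $\lambda$, the price range of [10, Section 7.3] is $[\lambda_0,\,8|D|\Delta]$ with $\lambda_0=2N^{-2}$. As long as the runs open fewer than $h$ facilities, midpoint bisection tests
$$\lambda_r=\lambda_0+2^{-r}(8|D|\Delta-\lambda_0),\qquad r=1,2,\dots,$$
and it stops when a run opens exactly $h$.

The cap $\Delta$ is still free. For a large constant $\Delta_0$, choose $r$ with $\Delta_0\le2^r\Lambda/(8|D|)<2\Delta_0$, and let $\Delta$ be the ceiling of this number. Then $\lambda_r\in[\Lambda,(1+\kappa)\Lambda]$, and all earlier prices are at least $2\Lambda$.

By (G4), every opening after the first lowers the connection cost by at least the price. At the earlier prices, no pair can therefore have both its facilities open. The pairs outnumber all other facilities, so these runs open fewer than $h$. At $\lambda_r$ the run opens $U$ by Lemma 5.3, and no merging takes place. This completes Theorem 1.3.

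The other candidates of the integral-instance algorithm in [10, Proposition 10.2] need not help on the instance of Section 6.2. They are local optima of sizes between $k-2L$ and $k$, computed from unspecified starting sets, and the results of recovery from them. Deleting spares from $S$ gives local optima of all these sizes, of width $\Omega(N^{1/3})$ and cost at least $\operatorname{cost}(S)$. Recovery replaces only $O(\log N)$ facilities, so it improves none of them. With these starting sets and our descent, the algorithm returns cost at least $1.953\operatorname{opt}_k$ on every random outcome.

We have not closed the interval between $1.953$ and $1.967$. For a specific rule such as best improvement, our lower bound is only $1.903$. The examples also do not cover algorithms that try seeds from all prices or change the greedy bids.
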